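# Nested Gaussian Processes with Two Predictors: Arithmetic Hardness on Random Designs via Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested Gaussian process (nGP) of Zhu and Dunson allows exact posterior computation in $O(J)$ operations for $J$ observations on one predictor. We give lower bounds for its additive and tensor product extensions to two predictors, with all variances fixed. Suppose the design has a density and uniformly random ranks, as a uniform sample from the square does, and measure cost by border arithmetic complexity. With probability tending to one, computing the posterior mean, the pointwise credible band or the likelihood is at least as hard as the same task for any symmetric matrix with order $J/\log J$ nonzero entries. It is never harder than the worst case with order $J\log J$ entries. In particular, a near-linear exact arithmetic algorithm for the band or the likelihood on such designs would imply that the exponent of matrix multiplication is two. For unrestricted algorithms and worst-case designs, evaluating the log-likelihood to every inverse polynomial accuracy requires time $J^{2-o(1)}$ under the $k$-cycle hypothesis. The results also cover the cubic smoothing spline prior.

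**Key words**: Additive model; Algebraic complexity; Nested Gaussian process; Random design; Sparse matrix; Tensor product.

## 1 Introduction

Let $J$ responses follow the regression model
$$
Y_j=U(s_j,t_j)+\varepsilon_j,\qquad (s_j,t_j)\in[0,1]^2,\tag{1}
$$
with independent $\mathsf N(0,\sigma^2)$ errors and a centered Gaussian process prior on $U$. Write $\Sigma$ for the covariance matrix of $Y$. At the design points, the posterior mean is $Y-\sigma^2\Sigma^{-1}Y$ and the posterior variances are $\sigma^2-\sigma^4(\Sigma^{-1})_{jj}$. The likelihood is determined by $\det\Sigma$ and $Y'\Sigma^{-1}Y$. Our subject is the cost of these quantities.

With one predictor, spline priors have a state space form, and the cost is $O(J)$ (Wecker and Ansley, 1983). Zhu and Dunson (2012) use this property of their nGP prior to avoid low rank approximations, whose error is hard to assess. They expect the model and its algorithms to extend readily to several predictors through additive and tensor product specifications.

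Existing fast methods for several predictors typically use grids or iteration. Grids give Kronecker structure (Gilboa et al., 2012), and some incomplete grids retain enough of it (Højlund et al., 2026). On scattered designs, additive models are fitted by backfitting (Buja et al., 1989), which Zou et al. (2023) extend to iterative evaluation of variances and likelihoods. None of these is a finite, linear-time recursion for scattered data.

There is also a literature on hardness. Kyng and Zhang (2017) and Ding et al. (2022) encode general linear systems in restricted ones. Musco et al. (2018) reduce triangle detection to accurate evaluation of log-determinants and traces of inverses. Curticapean and Wang (2026) reduce dense determinants to counting weighted matchings in grids. Backurs et al. (2017) give conditional quadratic bounds for kernel regression when the number of predictors grows. We borrow the plan of the first two papers, and the link between spectral sums and cycles from the third. In these reductions the structure of the instance is chosen for the purpose. In (1) there are two predictors, the kernel is fixed, and the design may be random.

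We show that a typical random design is already as hard as general sparse linear algebra, for exact arithmetic algorithms and in the sense of border complexity. The argument has three steps:

1. An exact algorithm is an algebraic identity, so it remains valid when the design is deformed.
2. The ranks of a random design define an expander, which contains a subdivision of every graph of maximum degree three and of size up to order $J/\log J$.
3. Clustering the design along a suitable subdivision turns (1) into any prescribed sparse linear regression.

A separate argument gives a conditional quadratic bound for unrestricted algorithms, at high accuracy and on worst-case designs.

Section 2 defines the models and establishes the connection to sparse regression. Section 3 gives the bounds for exact computation, and Section 4 treats finite precision. Section 5 discusses their scope. Proofs are collected in Appendix A.

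## 2 Nested Gaussian Processes with Two Predictors

### 2.1 Definition and Properties

The univariate nGP solves $D^mU=A+\sigma_U\dot W_U$ and $D^nA=\sigma_A\dot W_A$ with Gaussian initial values. By Lemma 1 of Zhu and Dunson (2012), its covariance is
$$
K(s,s')=\sigma_\mu^2\sum_{i=0}^{m-1}\frac{(ss')^i}{i!^2}+\sigma_\alpha^2\sum_{i=m}^{m+n-1}\frac{(ss')^i}{i!^2}+\sigma_U^2R_m(s,s')+\sigma_A^2R_{m+n}(s,s'),
$$
where $R_r(s,s')=\int_0^\infty G_r(s,u)G_r(s',u)\,du$ and $G_r(s,u)=(s-u)_+^{r-1}/(r-1)!$. The *additive model* gives $U$ the covariance $K(s,s')+K(t,t')$. The *tensor product model* uses $K(s,s')K(t,t')$. The following assumption holds throughout.

**Assumption 1.** The orders $m\ge2$, $n\ge1$ and all variances are fixed, with $\sigma,\sigma_U>0$. Either $\sigma_A>0$, and we put $\ell=m+n$, or $\sigma_A=\sigma_\alpha=0$, and we put $\ell=m$.

The second case is the smoothing spline prior, which is cubic when $m=2$.

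**Lemma 1.** *On $[0,\infty)^2$ we have $K(s,s')=Q(s,s')+g(|s-s'|)$. Here $Q$ is a symmetric polynomial of degree $2\ell-1$, and $g$ is an odd polynomial with lowest term $\gamma x^{2m-1}$, $\gamma\ne0$.*

Label the observations so that $s_1<\dots<s_J$, and let $\pi_j$ be the rank of $t_j$. Then
$$
\begin{aligned}
K(s_i,s_j)&=Q(s_i,s_j)+\operatorname{sgn}(i-j)\,g(s_i-s_j),\\
K(t_i,t_j)&=Q(t_i,t_j)+\operatorname{sgn}(\pi_i-\pi_j)\,g(t_i-t_j).
\end{aligned}\tag{2}
$$
For fixed $\pi$, the right sides express $\Sigma$ as a polynomial matrix $\Sigma_\pi(s,t)$. This matrix is defined even when $(s,t)$ leaves the square or violates the ordering.

A *program* is a finite sequence of operations $+,-,\times,\div$ on inputs, earlier results and arbitrary complex constants. The *cost* $L(F)$ of a rational map $F$ is the least $T$ such that some sequence of programs, each with at most $T$ operations, converges to $F$ on a set of real inputs of positive measure. This is border complexity, which extends the notion of border rank (Bürgisser et al., 1997). It is a lower bound for the length of any exact program.

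**Lemma 2.**

*(a) The programs defining $L(F)$ can be chosen to converge locally uniformly on complex inputs outside an algebraic hypersurface.*

*(b) If $L(F_i)\le T$ and $F_i$ converges to a rational map $F$ on a real set of positive measure, then $L(F)\le T$.*

*(c) If $F$ has $d$ inputs and is regular at $G(x)$ for generic $x$, then $L(F\circ G)\le L(F)+L(G)+d$.*

A *system* is a pair $(\Gamma,\Delta)$ of a symmetric matrix and a scalar, both rational in some parameters. It has three tasks, whose inputs are the parameters and a vector $y$:

| Task $\tau$ | Output |
|---|---|
| mean | $\Gamma y$ |
| band | $\Gamma y$ and the diagonal of $\Gamma$ |
| likelihood | $\Delta$ and $y'\Gamma y$ |

We denote their costs by $L_\tau$. A symmetric matrix $M$ stands for the system $(M^{-1},\det M)$. Thus $L_\tau(\Sigma_\pi)$ is, up to $O(J)$, the cost of the corresponding posterior computation. The program may be tailored to $\pi$ and to the variances, so sorting and symbolic factorization are free.

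### 2.2 Connection to Sparse Regression

Write $\mathcal S\preceq\mathcal S'$ if $L_\tau(\mathcal S)\le C\{L_\tau(\mathcal S')+J\}$ for all three tasks. In Sections 2 and 3, the positive constants $c$ and $C$ depend only on $m,n$ and may change between occurrences. The next lemma allows us to work with additive models alone.

**Lemma 3.** *Let $\Sigma_\pi$ belong to a tensor product model. Let $\Sigma^+_\pi$ belong to the additive model with the same $m,\sigma,\sigma_U$ and with $\sigma_\mu=\sigma_\alpha=\sigma_A=0$. Then $\Sigma^+_\pi\preceq\Sigma_\pi$.*

Divide $1,\dots,J$ into $\lfloor J/40\rfloor$ consecutive *blocks* of size 40, adding the remainder to the last block. Call the observations with $t$-ranks $2i-1$ and $2i$ a *pair*. The simple graph $G_\pi$ has the blocks as vertices, and two blocks are adjacent when some pair meets both.

**Lemma 4.** *There are sets $\mathcal P_J$, containing a proportion $1-o(1)$ of all permutations, with the following property. For $\pi\in\mathcal P_J$, the graph $G_\pi$ contains a subdivision of every graph of maximum degree at most three with at most $cJ/\log J$ vertices and edges.*

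A *regression pattern* is a matrix $B$ whose nonzero entries are independent variables, with no zero row and with full column rank generically. Its least squares system is
$$
\mathrm{LS}(B)=(\Pi_B,\ \det B'B),\qquad \Pi_B=I-B(B'B)^{-1}B'.
$$

**Theorem 1.** *In either model, $\mathrm{LS}(B)\preceq\Sigma_\pi$ for every $\pi\in\mathcal P_J$ and every regression pattern $B$ with at most $cJ/\log J$ nonzero entries.*

The proof is given in Appendix A.5. A single typical ranking serves all regression patterns of this size.

## 3 Posterior Computation

Consider symmetric sparsity patterns that include the diagonal and have at most $N$ entries, and treat those entries as inputs. Let $S_\tau(N)$ be the largest value of $L_\tau$ over such patterns. This is the cost of inference in a general Gaussian Markov random field of size $N$.

**Theorem 2.** *In either model and for each task $\tau$:*

*(i) $S_\tau(cJ/\log J)\le C\{L_\tau(\Sigma_\pi)+J\}$ for every $\pi\in\mathcal P_J$;*

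*(ii) $L_\tau(\Sigma_\pi)\le S_\tau(CJ\log J)+CJ\log J$ for every $\pi$.*

*Moreover, $S_\tau(N)=O(N^2)$.*

Part (i) is the lower bound. The upper bounds use standard devices and show that (i) loses only logarithmic factors in the problem size. In particular, cost $O(J^\beta)$ on typical rankings, with $1\le\beta<2$, would give cost $O\{(N\log N)^\beta\}$ for every sparse symmetric matrix.

We next apply this to algorithms that branch. An *exact algorithm* uses the four operations, comparisons and constants, and returns the output of the task without error. Examples are Kalman recursions, pivoted elimination, $LDL'$ factorization and conjugate gradients run to termination.

**Assumption 2.** The design has a joint density, and $\pi$ is uniformly distributed.

This holds for an i.i.d. sample from a product density, and for Latin hypercube sampling. Let $\omega$ denote the exponent of matrix multiplication over $\mathbb C$.

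**Corollary 1.** *Under Assumption 2, in either model, any exact algorithm for the band or the likelihood performs at least*
$$
c\,(J/\log J)^{\omega/2}-CJ
$$
*operations with probability tending to one. Hence an exact algorithm that uses $J^{1+o(1)}$ operations with probability bounded away from zero can exist only if $\omega=2$.*

## 4 Computation in Finite Precision

We now allow arbitrary randomized algorithms on a word RAM. The *$k$-cycle hypothesis* states that for every $\beta<2$ there is a $k$ such that directed $k$-cycles in graphs with $N$ edges cannot be detected in time $O(N^\beta)$ (Ancona et al., 2019; see also Lincoln et al., 2018).

**Theorem 3.** *Fix either model and an integer $k\ge3$. There is a constant $a$ with the following property. Suppose that, for some $\beta\ge1$, an algorithm runs in time $O(J^\beta)$ and returns $\log\det\Sigma$ within $J^{-a}$, with probability at least $2/3$, on every design whose coordinates have at most $a\log_2J$ binary digits. Then directed $k$-cycles can be detected in randomized time $N^\beta(\log N)^{O(1)}$.*

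*The same holds with $\log\det\Sigma$ replaced by the sum of the posterior variances at the design points.*

At $Y=0$ the log-likelihood equals $-\frac12\log\det\Sigma$ plus a known constant. Under the hypothesis, therefore, no exponent $\beta<2$ suffices for the log-likelihood at all inverse polynomial accuracies. The proof in Appendix A.8 also applies to additive and product Matérn kernels of half-integer smoothness.

## 5 Discussion

For exact arithmetic, adding one predictor takes the nGP from a linear recursion to general sparse linear algebra. This happens for a uniform sample, with fixed variances and no interaction term. The obstacle is that the two Markov orderings together form an expander.

The results have three limitations. First, we do not prove an unconditional superlinear bound: Corollary 1 is superlinear only if $\omega>2$. Second, Section 3 concerns rational operations with the design coordinates as inputs. It does not cover square roots, or programs written for one numerical design. Third, Theorem 3 uses constructed designs and a large constant $a$. Fast approximation at moderate accuracy is therefore not excluded. It remains open whether the finite precision bound holds on random designs.

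## A Appendix: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

For $s\le s'$, the kernel $R_r(s,s')$ equals the polynomial
$$
P(s,s')=\frac1{(r-1)!^2}\int_0^s(s-u)^{r-1}(s'-u)^{r-1}\,du .
$$
The beta integral gives $P(s,s')-P(s',s)=(-1)^r(s'-s)^{2r-1}/(2r-1)!$. Split $P$ into its symmetric and antisymmetric parts, and add the four terms of $K$. This gives the lemma with $\gamma=(-1)^m\sigma_U^2/\{2(2m-1)!\}$. ∎

### A.2 Proof of Lemma 2

(a) Treat one output at a time. The $i$th program computes a ratio $p_i/q_i$ of polynomials of degree at most $2^T$. Normalize the joint coefficient vector to have length one, and pass to a subsequence with limit $(p,q)\ne0$. Then $p=Fq$ on a set of positive measure, hence identically. Thus $q\ne0$, and convergence is locally uniform outside $\{q=0\}$. In particular it holds at almost every real input.

(b) Restrict to a bounded set of positive measure on which $F_i\to F$. By (a), some program of length at most $T$ is within $2^{-i}$ of $F_i$ outside a subset of measure $2^{-i}$. By the Borel–Cantelli lemma, these programs converge to $F$ almost everywhere on the set.

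(c) Take programs $F_i\to F$ and $G_j\to G$ as in (a), and a point $x_0$ at which all $G_j$ are defined and converge. For almost every $\eta\in\mathbb C^d$, the point $G(x_0)+\eta$ avoids the exceptional hypersurface of $F$ and causes no division by zero in any $F_i$. For such $\eta$, the composition $F_i(G_j(x)+\eta)$ is a valid program for large $j$, and it has the stated length. Let $j\to\infty$, then $i\to\infty$, then $\eta\to0$, applying (b) each time. ∎

### A.3 Proof of Lemma 3

Suppose $M$ and $M_1=M+WHW'$ are generically invertible, where $H$ is constant and symmetric, and $W$ has $O(1)$ columns computable in $O(J)$ operations. With $V=I+HW'M^{-1}W$,
$$
M_1^{-1}=M^{-1}-M^{-1}WV^{-1}HW'M^{-1},\qquad \det M_1=\det M\,\det V .
$$
Each task for $M_1$ thus takes $O(1)$ calls to the same task for $M$ and $O(J)$ further operations. For the likelihood, $W'M^{-1}W$ and $W'M^{-1}y$ are obtained by polarization. Hence $M_1\preceq M$ by Lemma 2(c).

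Use this to remove the matrix $[Q(s_i,s_j)Q(t_i,t_j)]$ from $\Sigma_\pi$. Writing $g^s_{ij}$ and $g^t_{ij}$ for the signed terms in (2), we are left with
$$
\sigma^2I+\big[Q(t_i,t_j)g^s_{ij}+Q(s_i,s_j)g^t_{ij}+g^s_{ij}g^t_{ij}\big].
$$
Replace $s_j,t_j$ by $R+\rho s_j,\ R+\rho t_j$, where $\rho^{2m-1}=1/Q(R,R)$, and let $R\to\infty$. Since $Q(R,R)=K(R,R)\asymp R^{2\ell-1}$, we have $\rho\to0$, and each factor $Q$ above equals $Q(R,R)\{1+o(1)\}$. The matrix converges to
$$
\sigma^2I+\gamma\big[\operatorname{sgn}(i-j)(s_i-s_j)^{2m-1}+\operatorname{sgn}(\pi_i-\pi_j)(t_i-t_j)^{2m-1}\big].
$$
This differs from $\Sigma_\pi^+$ by another term of the form $WHW'$. All these matrices are invertible at $s=t=0$, hence generically. Lemma 2 and the first paragraph complete the proof. ∎

### A.4 Proof of Lemma 4

Let $\nu=\lfloor J/40\rfloor$, and let $\pi$ be uniform. If $J$ is odd, pair the leftover observation with a dummy. The pairs then form a uniform perfect matching.

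Suppose a set of $r\le\nu/2$ blocks has fewer than $r/2$ outside neighbors. Then all partners of its observations lie in these blocks, in some $\lfloor r/2\rfloor$ further blocks, or at the dummy. There are at most $(e\nu/r)^{2r}$ choices of the two sets of blocks. Each choice allows at most $40(1.5r+1)$ partners.

Expose the partners one at a time. At least $20r$ exposures are needed. Each is allowed with conditional probability at most $(1.5r+1)/\nu$, given that the earlier ones were. The probability that any such set exists is therefore at most
$$
\sum_{1\le r\le\nu/2}\Big(\frac{e\nu}{r}\Big)^{2r}\Big(\frac{1.5r+1}{\nu}\Big)^{20r}
\le\sum_{1\le r\le\nu/2}\Big\{47\Big(\frac{1.5r+1}{\nu}\Big)^{18}\Big\}^r .
$$
For $\nu\ge100$, the expression in braces is at most $47(0.76)^{18}<1/2$. It tends to zero for each fixed $r$, so the sum tends to zero.

Let $\mathcal P_J$ consist of the permutations with no such set. For these, $G_\pi$ has edge expansion at least $1/2$ and degrees at most 79.

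We now use Theorem 1.1 of Chuzhoy and Nimavat (2019). It gives an absolute constant $c^*$ such that a graph on $\nu$ vertices, with edge expansion at least $\alpha\in(0,1)$ and degrees at most $d$, contains as a minor every graph $H$ with
$$
|V(H)|+|E(H)|\le\frac{\nu}{c^*\log_2\nu}\Big(\frac\alpha d\Big)^{c^*}.
$$
Finally, a minor of maximum degree at most three is always present as a subdivision. ∎

### A.5 Proof of Theorem 1

By Lemma 3 we may assume the model is additive, with independent components $U_1(s)$ and $U_2(t)$. Let $B$ have $d$ columns.

**Step 1: a graph for $B$.** Build a graph $H$ from four kinds of pieces.

* Each row of $B$ has a cycle, its *ring*, with one vertex per nonzero entry and two extra vertices.
* Each column has a path with one vertex per nonzero entry.
* A *tap* edge joins the two vertices that belong to the same entry.
* One further path has a vertex for each row, joined to one extra vertex of that row's ring.

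The graph is connected, has degrees at most three, and has size proportional to the number of entries of $B$. Deleting the taps leaves $d+1$ components, whose only cycles are the rings.

By Lemma 4, $G_\pi$ contains a subdivision of $H$. Choose one pair of observations for each edge of the subdivision. Partition the observations into *classes*: the chosen pairs, and singletons. Each class is consecutive in the $t$-ordering.

Let $\mathcal E\subset\mathbb R^J$ be the span of the indicators of all blocks and classes, and let the columns of $E$ be a basis of $\mathcal E$. A vector in $\mathcal E^\perp$ vanishes on singletons, has opposite values on each chosen pair, and sums to zero on each block. Read its value at an observation as the flow leaving that observation's block along the corresponding edge. This identifies $\mathcal E^\perp$ with the circulations on $H$.

Let $z_r\in\{0,\pm1\}^J$ be the unit circulation around ring $r$. Let $Z$ have the columns $z_r/\|z_r\|$, which are orthonormal and have disjoint supports.

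For each entry $(r,i)$ of $B$, consider the block representing its ring vertex, which we call a *tap block*. It contains an observation $p(r,i)$ on the tap and an observation $q(r,i)$ at which $z_r=1$. For $\epsilon>0$, define offsets
$$
u_{p(r,i)}=1,\qquad u_{q(r,i)}=\epsilon\|z_r\|B_{ri},
$$
and set $u_j=0$ for all other $j$. Let $F$ have one column $e_{p(r,i)}+\epsilon\|z_r\|B_{ri}e_{q(r,i)}$ for each entry, and put $X=[E,F]$.

**Step 2: $\mathrm{LS}(B)\preceq\mathrm{LS}(X)$.** Fix a real $B$ of full column rank, with $b$ entries in its pattern. At $\epsilon=0$, the orthogonal complement of the columns of $X$ consists of the circulations that vanish on the taps. This is the range of $Z$.

Deleting the $b$ taps adds $d$ components, so it lowers the dimension of the circulation space by $b-d$. Hence the vectors $e_{p(r,i)}$ have rank $b-d$ modulo $\mathcal E$. The $d$ relations among them are
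$$
\sum_r e_{p(r,i)}\in\mathcal E,\qquad i=1,\dots,d,
$$
which hold because a circulation has no net flow into the path of column $i$.

For each $i$, replace one of the columns $(r,i)$ of $F$ by the sum of all of them, minus this element of $\mathcal E$. These column operations have determinant one. Up to reordering, they turn $X$ into $[X_1(\epsilon),\epsilon V]$, where
$$
Ve_i=\sum_r\|z_r\|B_{ri}\,e_{q(r,i)},\qquad\text{so that}\qquad Z'V=B .
$$
By the rank count, the constant matrix $X_1(0)$ has full column rank and $\Pi_{X_1(0)}=ZZ'$. Thus $[X_1(0),V]$ has full column rank, and so does $X$ for small $\epsilon>0$. As $\epsilon\to0$,
$$
\Pi_X\to Z\Pi_BZ',\qquad
\epsilon^{-2d}\det X'X\to\det\{X_1(0)'X_1(0)\}\,\det B'B .\tag{3}
$$
Multiplication by $Z$ or $Z'$ costs $O(J)$. The $r$th diagonal entry of $\Pi_B$ is $\|z_r\|^2$ times any diagonal entry of $Z\Pi_BZ'$ on the support of $z_r$. By (3) and Lemma 2, it suffices to prove $\mathrm{LS}(X)\preceq\Sigma_\pi$ for each small $\epsilon$, with a constant independent of $\epsilon$.

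**Step 3: $\mathrm{LS}(X)\preceq\Sigma_\pi$.** Fix $\epsilon$ and a real $B$ for which $X$ has full column rank. Number the blocks $1,2,\dots$ in $s$-order and the classes $1,2,\dots$ in $t$-order. Let $\xi_j$ and $\eta_j$ be the block and class numbers of observation $j$. Evaluate $\Sigma_\pi$ at
$$
s_j=\lambda\xi_j+hu_j,\qquad t_j=\lambda\eta_j,\qquad h=\lambda^{7/4-\ell},\qquad\lambda\to\infty .
$$
For large $\lambda$, the ordering can be violated only within a block, where $g(s_i-s_j)\to0$. Hence $\Sigma_\pi$ differs by $o(1)$ from the true covariance of $U_1(s_j)+U_2(t_j)+\varepsilon_j$.

For $x\asymp\lambda$ and $|\delta|\le1$,
$$
\|DU_1(x+\delta)-DU_1(x)\|_{L^2}=O(\lambda^{\ell-2}|\delta|^{1/2}).
$$
Indeed, a component with kernel $R_2$ has Brownian derivative. Every other component has a second derivative of $L^2$ norm $O(\lambda^{\ell-5/2})$. Integrating gives
$$
U_1(s_j)=U_1(\lambda\xi_j)+hu_j\,DU_1(\lambda\xi_j)+r_j,
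$$
with $\|r_j\|_{L^2}=O(\lambda^{\ell-2}h^{3/2})=O(\lambda^{-3/8})$.

Without the remainders, the signal vector is $E\zeta_1+F\zeta_2$. Here $\zeta_1$ is a fixed surjective linear image of the values of $U_1$ at the block locations and of $U_2$ at the class locations. The vector $\zeta_2$ lists $h\,DU_1$ at the tap blocks. The covariance $\Omega_\lambda$ of $(\zeta_1,\zeta_2)$ does not depend on $B$.

We claim that $\Omega_\lambda^{-1}\to0$. By homogeneity of $R_\ell$, the covariance of $(\lambda^{1/2-\ell}\zeta_1,\ \lambda^{-1/4}\zeta_2)$ converges. Its limit comes from values and first derivatives of processes with kernel proportional to $R_\ell$. The functions $G_\ell(\xi,\cdot)$ and $G_{\ell-1}(\xi,\cdot)$, for distinct $\xi>0$, are linearly independent: inspect a vanishing combination just to the left of the largest $\xi$, and continue downward. The limit is therefore positive definite, which proves the claim.

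Put $\tilde\Sigma=\sigma^2I+X\Omega_\lambda X'$. Since $\tilde\Sigma\ge\sigma^2I$, the triangle inequality in $L^2$ and the two error bounds above give
$$
\{1-o(1)\}\tilde\Sigma\le\Sigma_\pi\le\{1+o(1)\}\tilde\Sigma
$$
in the positive semidefinite order. If $X$ has $v$ columns, then
$$
\sigma^2\tilde\Sigma^{-1}=I-X(X'X+\sigma^2\Omega_\lambda^{-1})^{-1}X',
$$
$$
\det\tilde\Sigma=\sigma^{2(J-v)}\det\Omega_\lambda\,\det(X'X+\sigma^2\Omega_\lambda^{-1}).
$$
Consequently
$$
\sigma^2\Sigma_\pi^{-1}\to\Pi_X,\qquad
\frac{\det\Sigma_\pi}{\sigma^{2(J-v)}\det\Omega_\lambda}\to\det X'X .
$$
For each $\lambda$, the denominator is a constant of the program, and $(s,t)$ is computed from $B$ in $O(J)$ operations. The limits hold for almost every real $B$. Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 2

(i) Let $M$ be a symmetric pattern of order $d$ with at most $N$ entries. Form a matrix $B$ with the following rows:

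* $e_i'$ for each $i$, listed first;
* $e_i'+M_{ij}e_j'$ for each $i<j$ in the pattern;
* $\frac12(\delta_i+1)e_i'$ and $\frac{\sqrt{-1}}2(\delta_i-1)e_i'$ for each $i$.

Primes denote transposition without conjugation. The last two rows add $\delta_i$ to $(B'B)_{ii}$. Choose
$$
\delta_i=M_{ii}-1-\#\{j>i:(i,j)\text{ is in the pattern}\}-\sum_{j<i}M_{ji}^2 .
$$
Then $B'B=M$, and the leading $d\times d$ block of $I-\Pi_B$ is $M^{-1}$. The matrix $B$ is computed in $O(N)$ operations and specializes a regression pattern with at most $3N$ entries. Lemma 2(c) and Theorem 1 give (i).

(ii) By (2), $\Sigma_\pi-\sigma^2I$ is a sum of $O(1)$ matrices $D_1SD_2$. Here $D_1,D_2$ are diagonal with monomial entries, and $S_{ij}$ is one of
$$
1,\qquad \operatorname{sgn}(i-j),\qquad\operatorname{sgn}(\pi_i-\pi_j),\qquad\operatorname{sgn}(i-j)\operatorname{sgn}(\pi_i-\pi_j).
$$
The first three matrices are applied to a vector by cumulative sums. For the fourth, split the indices into halves, apply the off-diagonal blocks by cumulative sums in $\pi$-order, and recurse (Bentley, 1980). This gives a linear circuit of size $O(J\log J)$ for $y\mapsto\Sigma_\pi y$.

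Writing one equation per gate gives $\Sigma_\pi=P'T^{-1}R$, where $T$ is unit triangular and $P,T,R$ have $O(J\log J)$ nonzero entries. In the symmetric matrix
$$
M=\begin{pmatrix}0&-P'/2&R'\\-P/2&0&T'\\R&T&0\end{pmatrix},
$$
eliminating the last two blocks leaves the Schur complement $(\Sigma_\pi+\Sigma_\pi')/2=\Sigma_\pi$. So $\Sigma_\pi^{-1}$ is the leading block of $M^{-1}$, and $\det M=\pm\det\Sigma_\pi$ with a known sign. Lemma 2(c) gives (ii).

For the final assertion, run conjugate gradients (Hestenes and Stiefel, 1952) on a pattern $M$ of order $d\le N$, with the vector of ones as initial residual. There is no breakdown when $M$ is diagonal with distinct positive entries, hence none generically. The residuals $r_i$ are orthogonal and the directions $p_i$ are $M$-orthogonal. The two families differ by a unit triangular transformation. Therefore
$$
M^{-1}=\sum_{i=1}^d\frac{p_ip_i'}{p_i'Mp_i},\qquad \det M=\prod_{i=1}^d\frac{p_i'Mp_i}{r_i'r_i},
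$$
and all three tasks cost $O(dN)$. ∎

### A.7 Proof of Corollary 1

An exact algorithm has countably many computation paths, and $(s,t,Y)$ has a density. Almost surely, the path taken is also taken on a set of inputs of positive measure with the same ranks. The program along that path is correct on this set, so its length is at least $L_\tau(\Sigma_\pi)$. By Theorem 2(i), it remains to show for the band and the likelihood that
$$
d^{\,\omega}\le C\{S_\tau(Cd^2)+d^2\},\tag{4}
$$
and then to take $d\asymp(J/\log J)^{1/2}$.

For $d\times d$ matrices $B_1,B_2,B_3$, put
$$
T=\begin{pmatrix}I&B_1&0\\0&I&B_2\\B_3&0&I\end{pmatrix},\qquad M=\begin{pmatrix}0&T\\T'&0\end{pmatrix}.
$$

The likelihood task gives $\det M=\pm\det(I+B_1B_2B_3)^2$. Its gradient in $B_3$ at $B_3=0$ is $\pm2(B_1B_2)'$. All first derivatives of a function computed by a program can be computed with a constant factor more operations (Baur and Strassen, 1983). By Lemma 2(a), this also holds for $L$.

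For the band task, use the matrix of the quadratic form $x'Mx+\sum_{i<j}(w_{ij}-x_i-x_j)^2$ in $(x,w)$. It has $O(d^2)$ entries. The diagonal of its inverse consists of the numbers
$$
(M^{-1})_{ii}\qquad\text{and}\qquad1+(M^{-1})_{ii}+(M^{-1})_{jj}+2(M^{-1})_{ij}.
$$
These determine $M^{-1}$, which has $B_1B_2$ as a block when $B_3=0$.

In both cases, the map $(B_1,B_2)\mapsto B_1B_2$ has cost $L_0\le C\{S_\tau(Cd^2)+d^2\}$. Take programs as in Lemma 2(a), and expand them at a point outside the exceptional hypersurface at which all are defined. For a program of length $L_0$, the bilinear part of the second-order Taylor terms is a tensor of rank at most $2L_0$ (Strassen, 1973). These tensors converge to the matrix multiplication tensor, whose border rank is thus at most $2L_0$. That border rank is at least $d^\omega$ (Bini, 1980; Bürgisser et al., 1997, Chapter 15). This proves (4). ∎

### A.8 Proof of Theorem 3

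Put $p=2m-1$. We use only the following properties: $K=Q+g(|s-s'|)$ with $Q$ and $g$ entire, $g$ is odd with lowest term $\gamma x^p$, and $K>0$ on $[1/2,3/4]^2$. Constants may depend on $k$ and on the model.

**Step 1: the designs.** By color coding (Alon et al., 1995; Lincoln et al., 2018, Lemma 2.2), it suffices to consider graphs with layers $V_1,\dots,V_k$ and edge sets $E_l\subset V_l\times V_{l+1}$, with indices modulo $k$. After subdividing every edge and renaming $k$, we may assume that $k\ge4$ is even. Remove isolated vertices, and let $N$ be the number of edges.

Give the vertices dyadic positions in $[1/2,3/4]$, at least $1/(16N)$ apart and with $O(\log N)$ digits. Each edge $e$ gives two observations, $(e,1)$ and $(e,2)$. For both, $s$ is the position of the endpoint in an odd layer, and $t$ is the position of the endpoint in an even layer. Thus $J=2N$. Let $\Sigma_0$ be the covariance matrix, and let $d_e$ be the difference of the unit vectors of $(e,1)$ and $(e,2)$. Then
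$$
\Sigma_0d_e=\sigma^2d_e,\qquad d_e'd_f=2\cdot\mathbf 1\{e=f\}.\tag{5}
$$

Take $\chi=(a_l,b_l)_{l\le k}\in\{1,2\}^{2k}$ and $x\in\mathbb R^k$ with $|x_l|<1/(32N)$. For each $l$, add $x_l$ to the coordinate belonging to $V_l$ in the observations $(e,a_l)$, $e\in E_{l-1}$, and $(f,b_l)$, $f\in E_l$.

Coordinates belonging to distinct vertices keep their order. For two coordinates belonging to the same vertex of $V_l$, the term $g$ equals $g(|x_l|)$ if exactly one was moved, and zero otherwise. Now $g(|x_l|)$ is $|x_l|^p$ times an even entire function of $x_l$. So the new covariance matrix is $S_\chi(x,z)$ evaluated at $z_l=|x_l|^p$, where $S_\chi$ is entire and $S_\chi(0,0)=\Sigma_0$.

On a polydisc of radius $\rho\le1$, the entries of $S_\chi-\Sigma_0$ are $O(\rho)$. For $\rho=c/J$ we therefore have $\|\Sigma_0^{-1}(S_\chi-\Sigma_0)\|\le1/2$. On that polydisc,
$$
\Phi_\chi=\log\det(\Sigma_0^{-1}S_\chi)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{tr}\big[\{\Sigma_0^{-1}(S_\chi-\Sigma_0)\}^j\big]\tag{6}
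$$
is holomorphic and bounded by $J$. Define $\Phi=\sum_\chi(-1)^{\sum_l(a_l+b_l)}\Phi_\chi$.

**Step 2: one coefficient counts cycles.** At $x=0$,
$$
S_\chi(0,z)=\Sigma_0+\sum_lz_lT_l(a_l,b_l)+\sum_lz_lz_{l+1}H_l .
$$
The entry of $T_l$ at $(e,i),(f,j)$ is $\gamma w_{ef}$ if $e$ and $f$ share a vertex in $V_l$ and exactly one of the two observations is moved by $x_l$. It is zero otherwise.

In the additive model, $w_{ef}=1$ and $H_l=0$. In the tensor product model, $w_{ef}$ is $K$ evaluated at the other coordinates of $e$ and $f$. The matrix $H_l$ then has the entry $\gamma^2$ between the two copies of each edge of $E_l$, and zeros elsewhere. In both models $w_{ef}\ge c$, and $H_l$ does not depend on $\chi$.

Consider the coefficient of $z_1\cdots z_k$ in $\Phi(0,z)$. A term of (6) that contains $H_l$ does not involve $(a_l,b_l)$, so it cancels in the signed sum. In the remaining terms, the signed sum replaces $T_l$ by
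$$
\tilde T_l=\sum_{a,b}(-1)^{a+b}T_l(a,b)=-2\gamma\sum_{e,f}w_{ef}\,(d_ed_f'+d_fd_e'),
$$
where $e\in E_{l-1}$ and $f\in E_l$ share a vertex in $V_l$. To verify this, note that entries within $E_{l-1}$, or within $E_l$, depend on only one of $a,b$ and cancel. For the other entries, the indicator that exactly one observation moves is $\mathbf 1\{i=a\}+\mathbf 1\{j=b\}-2\cdot\mathbf 1\{i=a,\ j=b\}$.

By (5), $\Sigma_0^{-1}\tilde T_l=\sigma^{-2}\tilde T_l$. Also, $\tilde T_l$ links only $E_{l-1}$ and $E_l$. A product containing each $\tilde T_l$ once can therefore have nonzero trace only in the $2k$ orders that travel around the layers. Each of these has trace $(-4\gamma)^kW$, where
$$
W=\sum_{k\text{-cycles }(e_1,\dots,e_k)}\ \prod_lw_{e_{l-1}e_l}.
$$
Since $k$ is even, the coefficient is
$$
\theta=-2\,(4\gamma/\sigma^2)^k\,W.\tag{7}
$$
It is zero if there is no $k$-cycle, and $|\theta|\ge c$ otherwise.

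**Step 3: extracting the coefficient.** Let $\psi(x)$ be the average of $\Phi(\pm x_1,\dots,\pm x_k,x_1^p,\dots,x_k^p)$ over all choices of signs. For small $x\ge0$, it is a combination of $O(1)$ log-determinants of actual designs.

A factor $x_l^\alpha z_l^\kappa$ survives the averaging only if $\alpha$ is even. Because $p$ is odd, $\alpha+p\kappa=p$ then forces $(\alpha,\kappa)=(0,1)$. Hence $\theta$ is the coefficient of $x_1^p\cdots x_k^p$ in $\psi$.

In each variable, take the $p$th forward difference at zero with step $h$, and divide by $p!\,h^p$. This maps $x^r$ to zero for $r<p$, to one for $r=p$, and to at most $p^rh^{r-p}$ for $r>p$. By Cauchy's estimate, a coefficient of $\psi$ of total degree $r$ is $O(J\rho^{-r})$. When $ph\le\rho/2$, the result is therefore
$$
\theta+O(J\rho^{-pk-1}h)=\theta+O(J^{pk+2}h).
$$
Choose a power of two $h\asymp J^{-pk-3}$. Then $O(1)$ log-determinants, each accurate to $h^{pk}/J$, give $\theta$ within $O(1/J)$. All coordinates have $O(\log J)$ digits. Taking medians of $O(1)$ repetitions controls the failure probability. For a large enough constant $a$, this decides whether a $k$-cycle exists, with graphs of bounded size handled directly.

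Finally, the posterior variances sum to $J\sigma^2-\sigma^4\operatorname{tr}\Sigma^{-1}$. Replace $\Phi_\chi$ by $\partial\Phi_\chi/\partial\sigma^2=\operatorname{tr}S_\chi^{-1}-\operatorname{tr}\Sigma_0^{-1}$, which is holomorphic and $O(J)$ on the same polydisc. By (7), the coefficient becomes $-k\theta/\sigma^2$, and Step 3 applies unchanged. ∎
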